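# Root-$n$ Inference on Causal Effects on a Network without Weak Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal inference from a single network usually assumes that dependence between units dies out quickly with distance. That assumption excludes the tipping points that make contagion important for policy. We show that it can be removed. We study binary outcomes that follow a nonparametric auto-regression model on a bounded-degree network. Contagion is attractive but of any strength, and treatments may be arbitrarily dependent. We construct a fitted model that, once its log-odds are shifted by $\pm C/\sqrt n$, brackets the joint law of the potential outcomes in stochastic order, simultaneously for all $2^n$ treatment assignments. This yields finite-sample confidence bands for direct, spillover and global effects, even when the law of large numbers fails. If treatment moves outcomes in one direction, effects viewed as functions of the treated share are estimated at rate $n^{-1/2}$ in $L^1$, uniformly over the model. The share needed to reach any target prevalence is estimated at the same rate. The minimax rate for the prevalence curve in $L^r$ is $n^{-1/(2r)}$, and uniformly consistent estimation at a fixed share can be impossible. Two further results cover strongly dependent covariates, and parametric models with hubs and contagion of either sign.

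## 1 Introduction

When contagion is strong, a small change in the share of treated units can tip a whole network from low to high prevalence. This creates two difficulties for an analyst who observes one network: (i) sample averages need not converge, and (ii) causal effects can jump under changes in the model that are too small to detect. Most large-sample theory avoids both by assuming weak dependence, which rules out tipping from the start.

Liu, Zhang and Tchetgen Tchetgen (2025), henceforth LZT, bring this tension into focus. They assume that each outcome is conditionally independent of the rest of the network given its neighborhood, and they stress that this Markov property permits long-range dependence and interference. Their inference, however, adds the decay conditions of Kojevnikov et al. (2021) and uses parametric nuisance models. It remains open what the Markov property delivers when dependence does not decay.

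In this paper, we show that it delivers root-$n$ inference in a nonparametric model. In place of decay we assume that contagion is *attractive*: a positive outcome never makes a neighbor's positive outcome less likely. The outcome model can be estimated only at a nonparametric rate. The usual remedy is an influence-function correction, but this needs a smooth target, and difficulty (ii) says that our target is not smooth. We use a comparison theorem instead. An error of size $\eta$ in the outcome model, measured only through its integrals against smooth test functions, has less effect than a shift of $C\eta$ in every unit's log-odds. The network may amplify both without limit, but it cannot amplify the first much more than the second. In this weak norm the model can be estimated at rate $n^{-1/2}$.

Next, we show that such a shift has less effect than treating a further $O(\sqrt n)$ units at random. This gives uniform root-$n$ rates for effect curves and policy thresholds, and we prove matching lower bounds. Finally, we allow strongly dependent covariates, and we treat the parametric model of LZT on networks with hubs and with contagion of either sign.

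**Related Literature.** Inference under interference typically relies on independent groups (Hudgens and Halloran, 2008), on finite-range dependence (Aronow and Samii, 2017; Emmenegger et al., 2022; Ogburn et al., 2024), or on other limits on network dependence (Leung, 2022; LZT; Li and Liu, 2026). Choi (2017) uses monotonicity to obtain one-sided bounds in experiments without such limits. We obtain two-sided bands that shrink at the optimal rate.

The closest work concerns chain graph models. Our estimator is a nonparametric form of the auto-g-computation of Tchetgen Tchetgen et al. (2021), and it uses the coding device of Besag (1974). The *parameters* of a Markov field can be estimated under strong dependence (Comets and Janžura, 1998; Chatterjee, 2007). Bhattacharya and Sen (2024) prove this for a causal chain graph model, but their guarantees for *causal effects* require weak interactions. To our knowledge, no earlier result gives root-$n$ inference on global effects through a phase transition.

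Three ingredients are borrowed. Comparing two perturbations through differential inequalities comes from Aizenman and Grimmett (1991) and Bezuidenhout et al. (1993). Root-$n$ estimation of a function in a weak norm comes from Bickel and Ritov (2003) and Nickl (2007). Controlling derivatives of a free energy by convexity goes back to Griffiths (1964). The new step is that the comparison holds in the weak norm, because influences are smooth in the covariates relative to their own size.

Section 2 gives the setup and Section 3 the model. Section 4 presents the results, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Setup

We observe $(Y_i,A_i,L_i)\in\{0,1\}\times\{0,1\}\times[0,1]^p$ for $n$ units on a known network of maximum degree at most $\Delta$. Let $\partial i$ be the set of neighbors of $i$, and let $\mathcal N_i=\{i\}\cup\partial i$, listed in a fixed order. Write $\mathbf Y(\mathbf a)$ for the potential outcomes under $\mathbf a\in\{0,1\}^n$.

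Fix $\sigma>0$. Each unit has a known type $t(i)$. Units of one type have the same degree, and each type contains at least $\sigma n$ units. Types may also record communities or discrete covariates. We condition on them, so their arrangement on the network is arbitrary.

**Assumption 2.1 (Consistency and Ignorability).** $\mathbf Y=\mathbf Y(\mathbf A)$, and $\mathbf A\perp\!\!\!\perp\mathbf Y(\mathbf a)\mid\mathbf L$ for all $\mathbf a$.

**Assumption 2.2 (Local Positivity).** $\sigma\le \mathrm P(A_i=1\mid\mathbf A_{-i},\mathbf L)\le1-\sigma$ for all $i$.

We assume nothing else about the treatment process. These assumptions give the network g-formula
$$\mathrm P\{\mathbf Y(\mathbf a)=\mathbf y\}=\mathrm E[\mathrm P(\mathbf Y=\mathbf y\mid\mathbf A=\mathbf a,\mathbf L)].$$

Let $\mathbf a^\alpha$ have independent Bernoulli$(\alpha)$ entries, drawn independently of everything else. For $b\in\{0,1\}$ define
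$$\gamma(\alpha)=\frac1n\sum_i\mathrm E[Y_i(\mathbf a^\alpha)],\qquad \gamma_b(\alpha)=\frac1n\sum_i\mathrm E[Y_i(\mathbf a^\alpha_{-i},a_i=b)].$$
As in LZT, the direct effect is $\mathrm{DE}(\alpha)=\gamma_1(\alpha)-\gamma_0(\alpha)$ and the spillover effect is $\mathrm{IE}(\alpha,\alpha')=\gamma_0(\alpha)-\gamma_0(\alpha')$. The global effect is $\gamma(1)-\gamma(0)$. We also consider the share needed to reach prevalence $y$,
$$\alpha^*(y)=\inf\{\alpha\in[0,1]:\gamma(\alpha)\ge y\},\qquad\inf\emptyset=1 .$$

## 3 The Markov Property without Weak Dependence

Let $Z_i=(\mathbf Y_{\partial i},\mathbf A_{\mathcal N_i})$ and $X_i=\mathbf L_{\mathcal N_i}$. For units of type $t$, the vector $X_i$ has some dimension $d_t$. Put $d=\max_td_t$.

Write $\|\cdot\|_s$ for the Hölder norm of order $s$ on a unit cube. For a function or signed measure $g$, define the weak norm
$$\|g\|_*=\sup\Big\{\Big|\int\varphi\, g\Big|:\|\varphi\|_s\le1\Big\}.$$
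The norm of a finite collection is the largest norm of its members.

**Assumption 3.1 (Nonparametric Auto-model).** For some $s>d/2$ and $R<\infty$:

1. $\mathrm P(Y_i=1\mid\mathbf Y_{-i},\mathbf A,\mathbf L)=\operatorname{expit}f^0_{t(i),Z_i}(X_i)$, where $f^0=(f^0_{t,z})$ satisfies $\|f^0\|_s\le R$.
2. $f^0$ is nondecreasing in each neighbor's outcome.
3. The $L_i$ are independent, with densities $\rho^0_{t(i)}\ge\sigma$ satisfying $\|\rho^0\|_s\le R$.

Part 1 is the outcome Markov property of LZT, with smoothness in place of their parametric form. The condition $s>d/2$ corresponds to the familiar $n^{-1/4}$ nuisance rate. Part 2 is attractiveness. Since $R$ can be any constant, contagion may be strong enough to cause a phase transition. Section 4.5 relaxes part 3.

Let $\mathcal M$ be the set of pairs $(f,\rho)$ that arise from laws satisfying Assumption 3.1. Unless stated otherwise, positive constants $c,C,C_0,C_1,C_2$ depend only on $(\Delta,p,s,R,\sigma)$.

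For any collection $f$, expand the log-odds of unit $i$ as $\sum_{D\subset\partial i}\theta_{i,D}\prod_{j\in D}y_j$, with coefficients that depend on $(\mathbf a_{\mathcal N_i},\mathbf l_{\mathcal N_i})$. Define the energy
$$U_f(\mathbf y;\mathbf a,\mathbf l)=\sum_i\ \sum_{D:\,D\cup\{i\}\text{ is a clique}}\frac{\theta_{i,D}}{|D|+1}\,y_i\prod_{j\in D}y_j=\sum_{i,z}f_{t(i),z}(\mathbf l_{\mathcal N_i})\,\phi_{i,z}(\mathbf y;\mathbf a).\tag{1}$$
The second form records that $U_f$ is linear in $f$. Each $\phi_{i,z}$ is bounded by $C$ and depends on $\mathbf y$ only through $\mathbf y_{\mathcal N_i}$.

Let $\mu_f^{\mathbf a,\mathbf l}$ be the law proportional to $e^{U_f}$. By the Hammersley–Clifford theorem (Besag, 1974), $\mu_{f^0}^{\mathbf a,\mathbf l}$ is the conditional law of $\mathbf Y$ given $(\mathbf A,\mathbf L)=(\mathbf a,\mathbf l)$. Part 2 says that $U_{f^0}$ is supermodular in $\mathbf y$. Adding a constant $u$ to $f$ adds $u\sum_iy_i$ to $U_f$.

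Let $\mathbb P^{\mathbf a}_{f,\rho}$ be the average of $\mu_f^{\mathbf a,\mathbf L}$ over independent covariates with densities $\rho$. Then $\mathbf Y(\mathbf a)$ has law $\mathbb P^{\mathbf a}_{f^0,\rho^0}$.

**Remark 3.1.** We do not build on the doubly robust moment of LZT, because it is biased under contagion. Take two linked units with treatments assigned by fair coins and energy $a_1y_1+a_2y_2+y_1y_2$. At the true nuisance functions, their moment for unit 1 under $\mathbf a=(1,1)$ has mean $\mathrm E[\operatorname{expit}(1+Y_2)]$. The target is $\mathrm E[\operatorname{expit}\{1+Y_2(1,1)\}]$, which is strictly larger since $\mathrm E[Y_2]<\mathrm E[Y_2(1,1)]$. Their Theorem 2.1 thus fails in this example, because the neighbor's outcome is itself affected by treatment. ∎

## 4 Main Results

### 4.1 A Comparison Theorem in the Weak Norm

For laws on $\{0,1\}^n$, write $\mathbb P\preceq\mathbb P'$ if every coordinatewise nondecreasing function has at least as large a mean under $\mathbb P'$ as under $\mathbb P$. We call such functions *increasing*.

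**Theorem 4.1 (Comparison).** *Let $(f,\rho),(f',\rho')\in\mathcal M$ satisfy $\|f-f'\|_*+\|\rho-\rho'\|_*\le\eta$. Then, for every $\mathbf a$ and every $u\in\mathbb R$,*
$$\mathbb P^{\mathbf a}_{f+u,\rho}\preceq\mathbb P^{\mathbf a}_{f'+u+C_0\eta,\ \rho'}.$$

With the supremum norm of $f-f'$ in place of the weak norm, and $\rho=\rho'$, this is a standard monotonicity statement. That version would give only a nonparametric rate.

### 4.2 The Estimator and Its Confidence Bands

Choose a set $I$ of units at mutual distance at least 3 that contains at least $cn$ units of each type. For large $n$, a greedy choice that cycles through the types does this. Let $m=\lceil n^{1/(2s)}\rceil$, and split each $[0,1]^{d_t}$ into cubes of side $1/m$.

1. For each type $t$, configuration $z$ and cube $Q$, fit a polynomial of degree $\lceil s\rceil-1$ to $Y_i$ by least squares. Use the units $i\in I$ with $t(i)=t$, $Z_i=z$ and $X_i\in Q$. Call the resulting piecewise polynomials $\bar q=(\bar q_{t,z})$.
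2. Let $\bar\rho_t$ be the empirical law of the covariates of the units of type $t$.
3. Let $(\hat f,\hat\rho)$ minimize $\|\operatorname{expit}f-\bar q\|_*+\|\rho-\bar\rho\|_*$ over $\mathcal M$, which is compact in the supremum norm.

No propensity score is fitted. Write $\mathbb P^{\mathbf a}_u=\mathbb P^{\mathbf a}_{f^0+u,\rho^0}$ and $\hat{\mathbb P}^{\mathbf a}_u=\mathbb P^{\mathbf a}_{\hat f+u,\hat\rho}$.

**Theorem 4.2 (Bracketing of the Counterfactual Law).** *Suppose Assumptions 2.1, 2.2 and 3.1 hold. Let $\delta\in[1/n,1)$ and $\epsilon=C_1\sqrt{\log(e/\delta)/n}$. With probability at least $1-\delta$, simultaneously for all $\mathbf a\in\{0,1\}^n$,*
$$\mathbb P^{\mathbf a}_{-2\epsilon}\preceq\hat{\mathbb P}^{\mathbf a}_{-\epsilon}\preceq\operatorname{Law}\{\mathbf Y(\mathbf a)\}\preceq\hat{\mathbb P}^{\mathbf a}_{\epsilon}\preceq\mathbb P^{\mathbf a}_{2\epsilon}.\tag{2}$$

The inner inequalities give simultaneous confidence intervals for every $\mathrm E[Y_i(\mathbf a)]$ and for every tail probability of the prevalence. The outer inequalities bound their widths.

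Let $\gamma(\alpha;u)$ and $\hat\gamma(\alpha;u)$ be the versions of $\gamma(\alpha)$ computed from $\mathbb P^{\mathbf a}_u$ and $\hat{\mathbb P}^{\mathbf a}_u$. Define $\gamma_b(\alpha;u)$ and $\hat\gamma_b(\alpha;u)$ likewise. The confidence band for $\gamma$ is $[\hat\gamma(\alpha;-\epsilon),\hat\gamma(\alpha;\epsilon)]$. Bands for the direct, spillover and global effects follow by subtracting endpoints. Point estimates, including $\hat\alpha^*$, use $u=0$.

### 4.3 Root-$n$ Rates

**Assumption 4.1 (Effective Treatment).** $f^0$ is nondecreasing in each neighbor's treatment, and a unit's own treatment raises it by at least $\lambda\in(0,1]$.

A protective treatment is covered by recoding $Y_i$ as $1-Y_i$, which preserves attractiveness.

**Theorem 4.3 (Uniform Root-$n$ Estimation).** *Suppose Assumptions 2.1, 2.2, 3.1 and 4.1 hold. Then*
$$\mathrm E\int_0^1|\hat\gamma(\alpha)-\gamma(\alpha)|\,d\alpha\le\frac{C}{\lambda\sqrt n},\qquad \mathrm E\sup_y|\hat\alpha^*(y)-\alpha^*(y)|\le\frac C{\lambda\sqrt n}.$$
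*On the event (2), the confidence band for $\gamma$ has area at most $C\epsilon/\lambda$. The bounds on integrated error and area also hold for $\gamma_0$, $\gamma_1$ and $\mathrm{DE}$, and for $\mathrm{IE}$ integrated over $(\alpha,\alpha')$.*

**Remark 4.1.** Theorem 4.2 also controls the width at a fixed $\alpha\in[0,1]$, without Assumption 4.1. The width is at most $\gamma(\alpha;2\epsilon)-\gamma(\alpha;-2\epsilon)$. The derivative of $\gamma(\alpha;u)$ in $u$ is $n^{-1}$ times the mean conditional variance of $\sum_iY_i$. If this is bounded near $u=0$, as under weak dependence, the width is $O(\epsilon)$. In general, monotonicity gives
$$\int_{\mathbb R}\{\gamma(\alpha;u+2\epsilon)-\gamma(\alpha;u-2\epsilon)\}\,du\le4\epsilon .$$
So the width bound exceeds $K\epsilon$ only on a set of true intercepts of Lebesgue measure at most $4/K$. ∎

### 4.4 Minimax Lower Bounds

For $r\in[1,\infty]$, consider the minimax risk $\inf_{\tilde\gamma}\sup\mathrm E\|\tilde\gamma-\gamma\|_{L^r[0,1]}$, with the supremum over laws satisfying Assumptions 3.1 and 4.1. Let $\mathcal R_{n,r}$ be its largest value over networks and known treatment mechanisms that satisfy the conditions of Section 2.

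**Theorem 4.4 (Minimax Rates).** *Fix $\Delta\ge4$, $\sigma\le1/4$ and $\lambda\in(0,1]$, and let $R$ exceed an absolute constant. Then, for every $r\in[1,\infty]$,*
$$\mathcal R_{n,r}\asymp n^{-1/(2r)}.$$
*The corresponding minimax absolute error is of order $n^{-1/2}$ for $\alpha^*(1/2)$, and it is bounded away from zero for $\gamma(1/2)$.*

The integration in Theorem 4.3 therefore cannot be dropped, and $L^1$ is the only $L^r$ loss with a root-$n$ rate. The proof exhibits a law in the model under which the observed prevalence is at most $1/4$ or at least $3/4$, each with probability tending to $1/2$. Theorems 4.2 and 4.3 apply to that law.

### 4.5 Inference with Dependent Covariates

We now let the covariates form a Markov field of any strength, and we condition on their realized values. Let $\gamma^{\mathbf L}(\alpha;u)$ be the mean prevalence under $\mu^{\mathbf a,\mathbf L}_{f^0+u}$, averaged over $\mathbf a=\mathbf a^\alpha$.

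**Assumption 4.2 (Markov Covariates).** For each $i$, the conditional density of $X_i$ given all other covariates depends on them only through the units at distance two from $i$. It is at least $\sigma$, and its Hölder norm of order $s$ is at most $R$.

**Theorem 4.5.** *Suppose Assumptions 2.1, 2.2 and 4.2 hold, together with part 1 of Assumption 3.1 for some $s>d$. Suppose that raising any neighbor's outcome raises $f^0$ by at least $\sigma$. There is a randomized estimator $\tilde f$, with plug-in curves $\tilde\gamma^{\mathbf L}$, that has the following property. For each $\alpha\in[0,1]$ and fixed $\delta\in(0,1)$, with $\epsilon=C/\sqrt{\delta n}$,*
$$\gamma^{\mathbf L}(\alpha;-2\epsilon)-2\epsilon\le\tilde\gamma^{\mathbf L}(\alpha;-\epsilon)-\epsilon\le\gamma^{\mathbf L}(\alpha;0)\le\tilde\gamma^{\mathbf L}(\alpha;\epsilon)+\epsilon\le\gamma^{\mathbf L}(\alpha;2\epsilon)+2\epsilon$$
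*with probability at least $1-\delta-o(1)$, uniformly over the model. Under Assumption 4.1, the gap between the two outer terms has integral over $\alpha$ at most $C\epsilon/\lambda$, for every $\mathbf L$.*

Here no decay of dependence is assumed for the covariates, the treatments or the outcomes.

### 4.6 Networks with Hubs and Contagion of Either Sign

Consider the auto-logistic model used by LZT:
$$\mathrm P(Y_i=1\mid\mathbf Y_{-i},\mathbf A,\mathbf L)=\operatorname{expit}(\theta^\top x_i),\qquad x_i=\Big(1,A_i,\sum_{j\in\partial i}A_j,L_i,\sum_{j\in\partial i}L_j,\sum_{j\in\partial i}Y_j\Big),$$
with $\theta\in\Theta=[-R,R]^k$. Suppose only that the *average* degree is at most $\Delta$, where $\Delta\ge1$, and condition on an arbitrary $\mathbf L$.

Let $I$ be a maximal independent set among the units of degree at most $2\Delta$, so that $|I|\ge n/(4\Delta+2)$. Define
$$\mathcal C=\Big\{\theta\in\Theta:\Big\|\sum_{i\in I}x_i\{Y_i-\operatorname{expit}(\theta^\top x_i)\}\Big\|_\infty\le\Delta\sqrt{2n\log(2k/\delta)}\Big\}.$$
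Let $\psi(\theta)$ be any one of $\gamma(\alpha)$, $\mathrm{DE}(\alpha)$, $\mathrm{IE}(\alpha,\alpha')$, $\mathrm{IE}(\alpha,0)$ and $\gamma(1)-\gamma(0)$, conditional on $\mathbf L$, for fixed $\alpha,\alpha'\in(0,1)$.

**Theorem 4.6.** *Under Assumption 2.1, for every true $\theta\in\Theta$, we have $\theta\in\mathcal C$ with probability at least $1-\delta$. The interval $[\inf_{\mathcal C}\psi,\sup_{\mathcal C}\psi]$ then covers $\psi(\theta)$. If in addition the smallest eigenvalue of $\sum_{i\in I}x_ix_i^\top$ is at least $\sigma n$, the interval has length at most $\ell(\theta)$. Here $\ell$ does not depend on $(\mathbf A,\mathbf Y)$, and*
$$\int_\Theta \ell(\theta)\,d\theta\le C\sqrt{\log(e/\delta)/n},$$
*where $C$ may also depend on $\alpha$ and $\alpha'$.*

The eigenvalue condition can be checked from the data. Coverage holds at every parameter, and the length is of order $n^{-1/2}$ outside an arbitrarily small fraction of $\Theta$.

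## 5 Conclusion

Weak dependence is not needed for root-$n$ causal inference in attractive Markov models. Strong contagion can make the effect of one particular policy impossible to learn. It does not prevent valid inference, and it does not slow the estimation of how much treatment a given goal requires.

Several limitations remain. Our procedures need no propensity model, but they rely on the outcome model and are not doubly robust. The bands require known smoothness bounds, and their constants are conservative and grow quickly with $\Delta$. The results are statistical, and simulating a strongly dependent fitted field can be computationally hard. We have not determined the nonparametric rate when contagion has mixed signs.

# Supplementary Material

## A Mathematical Proofs

We use the following standard facts.

**(F1)** Call a law on $\{0,1\}^n$ attractive if it is proportional to $e^U$ with $U$ supermodular. Under such a law, increasing functions have nonnegative covariance (Fortuin et al., 1971). The same holds after conditioning on any coordinates, and $\mathrm E[\Phi\mid\mathbf Y_B]$ is increasing whenever $\Phi$ is.

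Let $1_\zeta=1\{\mathbf Y_B=\zeta\}$. Both functions $\sum_{j\in B}Y_j\pm1_\zeta$ are increasing. Hence, as in Newman (1980), every increasing $\Phi$ satisfies
$$|\operatorname{Cov}(\Phi,1_\zeta)|\le\sum_{j\in B}\operatorname{Cov}(\Phi,Y_j).\tag{3}$$

**(F2)** We have $\|g\varphi\|_s\le C\|g\|_s\|\varphi\|_s$, and therefore $\|g\varphi\|_*\le C\|g\|_*\|\varphi\|_s$. Let $\beta$ be a vector of boundedly many functions of Hölder norm at most $C$. If $H$ and its derivatives up to order $\lceil s\rceil$ are bounded by $K$ on a convex set containing the range of $\beta$, then $\|H\circ\beta\|_s\le CK$.

**(F3)** Let a centered linear process, indexed by the unit Hölder ball with $s>d/2$, have sub-Gaussian increments with scale $C\|\varphi-\varphi'\|_\infty/\sqrt n$. Then its supremum is at most $C\sqrt{\log(e/\delta)/n}$ with probability at least $1-\delta$. This combines the entropy bound of van der Vaart and Wellner (1996, Theorem 2.7.1) with Dudley's inequality (Vershynin, 2018, Theorem 8.1.6).

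Throughout, $B_i$ is the set of units within distance 3 of $i$. Three technical lemmas are proved in Section A.7.

### A.1 Proof of Theorem 4.1

Fix $\mathbf a$ and an increasing $\Phi$, and put $g=f'-f$. For $\tau\in[0,1]$ let
$$f^{[\tau]}=f+u+\tau g+\tau C_0\eta,\qquad\rho^{[\tau]}=\rho+\tau(\rho'-\rho).$$
Every law $\mu^{\mathbf l}=\mu^{\mathbf a,\mathbf l}_{f^{[\tau]}}$ is attractive. Put $\Psi(\mathbf l)=\mathrm E_{\mu^{\mathbf l}}\Phi$ and $c_j(\mathbf l)=\operatorname{Cov}_{\mu^{\mathbf l}}(\Phi,Y_j)\ge0$. Draw $\mathbf L$ from $\rho^{[\tau]}$. By (1), the derivative in $\tau$ of $\mathrm E\Psi(\mathbf L)$ is
$$C_0\eta\sum_j\mathrm Ec_j(\mathbf L)+\sum_{i,z}\mathrm E\big[g_{t(i),z}(X_i)\operatorname{Cov}_{\mu^{\mathbf L}}(\Phi,\phi_{i,z})\big]+\sum_i\mathrm E\int\Psi(l_i,\mathbf L_{-i})\,(\rho'-\rho)_{t(i)}(l_i)\,dl_i .$$

In a term of the second sum, condition on the covariates outside $\mathcal N_i$ and integrate over $X_i$. The density of $X_i$ has Hölder norm at most $C$. By Lemma A.1 and (F2), the integral is at most $C\eta\sum_{j\in B_i}c_j(\mathbf L)$ in absolute value. The integral does not depend on $\mathbf L_{\mathcal N_i}$, and this bound holds for every value of $\mathbf L_{\mathcal N_i}$, so we may take its expectation.

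In a term of the third sum, we may subtract $\Psi(\mathbf L)$ from $\Psi(l_i,\mathbf L_{-i})$, because $\rho'-\rho$ integrates to zero. Lemma A.1 then gives the same bound.

Each $j$ lies in at most $C$ of the sets $B_i$. The derivative is therefore at least $(C_0-C)\eta\sum_j\mathrm Ec_j(\mathbf L)$. The constant $C$ does not depend on $C_0$, since Lemma A.1 is uniform over constant shifts. Take $C_0\ge C$ and integrate over $\tau$. ∎

### A.2 Proof of Theorem 4.2

Let $q^0=\operatorname{expit}f^0$ and $\mathcal D=(\mathbf L,\mathbf A,\mathbf Y_{-I})$. Given $\mathcal D$, the Markov property makes the residuals $\varepsilon_i=Y_i-q^0_{t(i),Z_i}(X_i)$, $i\in I$, independent and centered.

Work on the event of Lemma A.3. Each weight in (8) is supported on one cube, so $|\int\varphi w_i|\le C\|\varphi\|_\infty/n$. Hoeffding's inequality and (F3), applied conditionally on $\mathcal D$, give
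$$\|\bar q-q^0\|_*\le C\sqrt{\log(e/\delta)/n}$$
with probability at least $1-\delta/3$. The same argument bounds $\|\bar\rho-\rho^0\|_*$. Since $(f^0,\rho^0)\in\mathcal M$, the triangle inequality gives bounds of the same order for $\|\hat q-q^0\|_*$ and $\|\hat\rho-\rho^0\|_*$, where $\hat q=\operatorname{expit}\hat f$.

To pass to log-odds, write
$$\hat f-f^0=(\hat q-q^0)\int_0^1\operatorname{logit}'\{q^0+\tau(\hat q-q^0)\}\,d\tau .$$
By (F2), the integral has Hölder norm at most $C$, so $\|\hat f-f^0\|_*\le C\|\hat q-q^0\|_*$. For large $n$, the event of Lemma A.3 fails with probability at most $1/(3n)$. Hence, with probability at least $1-\delta$,
$$\hat\eta:=\|\hat f-f^0\|_*+\|\hat\rho-\rho^0\|_*\le C\sqrt{\log(e/\delta)/n}.\tag{4}$$
Since $\hat\eta\le C$ always, enlarging the constant covers small $n$. Four applications of Theorem 4.1 give (2). Integrating the tail bound (4) also gives $\mathrm E\hat\eta\le C/\sqrt n$. ∎

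### A.3 Proof of Theorem 4.3

For $u>0$, put $h=u/(c_0\lambda)$ with $c_0$ from Lemma A.2. That lemma gives
$$\gamma(\alpha;u)\le\gamma(\alpha+h)\ \text{ for }\alpha\le1-h,\qquad\gamma(\alpha;-u)\ge\gamma(\alpha-h)\ \text{ for }\alpha\ge h.\tag{5}$$
If $h<1/2$, the integral of $\gamma(\alpha+h)-\gamma(\alpha-h)$ over $[h,1-h]$ telescopes to at most $2h$. The two end intervals contribute at most $2h$. Thus
$$\int_0^1\{\gamma(\alpha;u)-\gamma(\alpha;-u)\}\,d\alpha\le Cu/\lambda,\tag{6}$$
which is trivial if $h\ge1/2$. For $\gamma_b$, (5) holds up to an additive error $u$, so (6) holds too. Both also hold conditionally on any value of $\mathbf L$.

The area bounds follow from (2) and (6) with $u=2\epsilon$. Next take $u=C_0\hat\eta$. By Theorem 4.1, both $\hat\gamma(\alpha)$ and $\gamma(\alpha)$ lie between $\gamma(\alpha;-u)$ and $\gamma(\alpha;u)$. The integrated error is therefore at most $C\hat\eta/\lambda$, and likewise for $\gamma_b$. The bounds for DE and IE follow by subtraction.

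By (5), $\hat\gamma(\alpha)\le\gamma(\alpha+h)$ and $\gamma(\alpha)\le\hat\gamma(\alpha+h)$ for all $\alpha\le1-h$. Hence $|\hat\alpha^*(y)-\alpha^*(y)|\le h$ for every $y$. Taking expectations completes the proof. ∎

### A.4 Proof of Theorem 4.4

Since $|\hat\gamma-\gamma|\le1$, the upper bounds follow from Theorem 4.3 and Jensen's inequality.

For the lower bounds, take a 4-regular graph in which every set of $j\le n/2$ units has at least $\kappa j$ boundary edges. Such graphs exist for all large $n$, with an absolute $\kappa>0$ (Bollobás, 1988). Use one type, uniform covariates and the energy
$$\sum_i(a_i-\tfrac12+u)y_i-\frac8\kappa\sum_{\text{edges }\{i,j\}}1\{y_i\ne y_j\},\qquad|u|\le\tfrac12 .$$
Assumptions 3.1 and 4.1 hold when $R$ exceeds an absolute constant. Let $\bar y=n^{-1}\sum_iy_i$. A configuration with $1/4<\bar y<3/4$ has weight at most $e^{n-2n}$, whereas $\mathbf y=\mathbf 0$ has weight 1. Such configurations therefore have total probability at most $(2/e)^n$.

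*Separation.* Define
$$G(\mathbf a,u)=\log\frac{\mathrm P_u(\bar Y\ge3/4\mid\mathbf a)}{\mathrm P_u(\bar Y\le1/4\mid\mathbf a)} .$$
Then $\partial_uG\ge n/2$, and changing one $a_i$ changes $G$ by at most 1. The symmetry $(\mathbf a,\mathbf y,u)\mapsto(\mathbf 1-\mathbf a,\mathbf 1-\mathbf y,-u)$ gives $\mathrm EG(\mathbf a^{1/2},0)=0$.

Let $|\alpha-1/2|\le n^{-1/2}$. By bounded differences, $G(\mathbf a^\alpha,0)$ has mean at least $-\sqrt n$ and variance at most $n/4$. Put $u_n=8/\sqrt n$. Chebyshev's inequality gives $G(\mathbf a^\alpha,u_n)\ge\sqrt n$ with probability at least $15/16$. For large $n$ it follows that $\gamma(\alpha;u_n)\ge2/3$. By symmetry, $\gamma(\alpha;-u_n)\le1/3$.

The two curves are thus at least $\frac13(2/\sqrt n)^{1/r}$ apart in $L^r$, and at least $1/3$ apart at $\alpha=1/2$. Both are nondecreasing, so their values of $\alpha^*(1/2)$ differ by at least $2/\sqrt n$.

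*Indistinguishability.* Assign treatments independently with probability $\pi$. Given the treatments, the outcome laws form an exponential family in $u$ with statistic $\sum_iY_i$. The symmetrized Kullback–Leibler divergence between the data laws at $\pm u_n$ is therefore
$$2u_nn\{\gamma(\pi;u_n)-\gamma(\pi;-u_n)\}.$$
By (6), this is at most $C$ for some $\pi\in[1/4,3/4]$. Under that design, every test between the two laws has maximal error probability at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). The two-point reduction gives all three lower bounds. ∎

### A.5 Proof of Theorem 4.5

Fix $s'\in(d/2,s-d/2)$. In this proof, $\|\cdot\|_*$ is defined with $s'$ in place of $s$.

**Step 1: an estimation error that is independent of the covariates.** Let $x_Q$ be the center of cube $Q$. Choose functions $\omega_Q$ with three properties:

- each is supported within distance $C/m$ of $x_Q$;
- derivatives of order $j\le\lceil s\rceil$ are bounded by $Cm^j$;
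- $\sum_QP(x_Q)\omega_Q=P$ for every polynomial $P$ of degree below $s$.

Patching local Lagrange interpolants with a smooth partition of unity gives such functions.

Fix $(t,z)$, suppress it from the notation, and work on the event of Lemma A.3. Put $V=C_2/M_t$, where $M_t=nm^{-d_t}$ and $C_2$ is large enough that $\sum_iw_i(x_Q)^2\le V$. Let
$$v_Q=\sum_iw_i(x_Q)^2q^0(X_i)\{1-q^0(X_i)\}\le V/4 .$$
Define $\hat v_Q$ in the same way, using $\bar q$ clipped to $[0,1]$. With independent standard normal draws $\xi'_Q$, set
$$\tilde q=\sum_Q\big\{\bar q(x_Q)+\sqrt{V-\hat v_Q}\,\xi_Q'\big\}\omega_Q,\qquad\tilde f=\operatorname{logit}\tilde q .$$
Set $\tilde f=0$ if this is undefined.

We use the following consequence of Bobkov (2018, Theorem 1.1). For each $j\ge1$, a sum of independent centered variables bounded by $b$ can be coupled to a normal variable of the same variance, with $L^j$ error at most a constant depending on $j$ times $b$.

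Apply this given $\mathcal D$, separately for each $(t,z,Q)$. Different triples use disjoint sets of units. Markov's inequality with large $j$ and a union bound show that, for any fixed $\nu>0$,
$$\max_Q\Big|\sum_iw_i(x_Q)\varepsilon_i-\sqrt{v_Q}\,\xi_Q''\Big|\le Vn^{\nu}$$
with probability $1-o(1)$. Here the $\xi''_Q$ are independent standard normal variables given $\mathcal D$, and they are independent of the $\xi'_Q$.

By (8) and Hoeffding's inequality, $\|\bar q-q^0\|_\infty\le C\sqrt{V\log n}$ with probability $1-o(1)$. Replacing $\hat v_Q$ by $v_Q$ therefore changes $\tilde q$ by at most $CV\log n$, again with probability $1-o(1)$. Since $s>d$, we have $V\le Cn^{-1/2-c}$. Taking $\nu$ small, we obtain with probability $1-o(1)$
$$\|\tilde q-q^0-e\|_\infty\le Cn^{-1/2},\qquad e=\sqrt V\sum_Q\xi_Q\omega_Q,\qquad\xi_Q=\frac{\sqrt{v_Q}\,\xi''_Q+\sqrt{V-v_Q}\,\xi'_Q}{\sqrt V}.$$
Off the event of Lemma A.3, draw the $\xi_Q$ afresh. They are then independent standard normal variables, independent of $\mathcal D$ and hence of $\mathbf L$.

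With probability $1-o(1)$, we have $\|e\|_\infty\le n^{-1/4}$ and $\|e\|_{s'}\le Cm^{s'+d/2-s}\sqrt{\log n}\le1$. The variance of $\int\varphi e$ is at most $C\|\varphi\|_\infty^2/n$, so (F3) gives $\mathrm E\|e\|_*^2\le C/n$.

Put $g=\operatorname{logit}(q^0+e)-f^0$ when the first two bounds on $e$ hold, and $g=0$ otherwise. Then $g$ is independent of $\mathbf L$, and (F2) gives
$$\|g\|_{s'}\le C,\qquad\|g\|_\infty\le Cn^{-1/4},\qquad\mathrm E\|g\|_*^2\le C/n.\tag{7}$$
Moreover, $\|\tilde f-f^0-g\|_\infty\le Cn^{-1/2}$ with probability $1-o(1)$.

**Step 2: reduction to a second moment.** Write $\Gamma(f)$ for the mean prevalence under $\mu_f^{\mathbf a^\alpha,\mathbf L}$ given $\mathbf L$, and put $\epsilon'=\epsilon/2$. The energy (1) involves only cliques. For large $n$, the laws with log-odds collection $f^0+\tau g+u$, $\tau\in[0,1]$, are therefore attractive, with margin $\sigma/2$ on every edge.

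On the last event of Step 1, the functions $\epsilon'\sum_iy_i\pm(U_{\tilde f}-U_{f^0+g})$ are increasing. Hence (F1) gives
$$\Gamma(f^0+g+u-\epsilon')\le\Gamma(\tilde f+u)\le\Gamma(f^0+g+u+\epsilon').$$
Each of the four inequalities in the theorem now follows from one inequality
$$\Gamma(f^{[1]})\ge\Gamma(f^{[0]})-\epsilon',$$
where $f^{[\tau]}$ is $f^0+u+\tau\epsilon'$ plus either $\tau g$ or $(1-\tau)g$, for a fixed $|u|\le1$.

Let $S=\sum_iY_i$. Let $\langle\cdot\rangle$ average a quantity computed under $\mu_{f^{[\tau]}}^{\mathbf a,\mathbf L}$ over $\tau\in[0,1]$ and $\mathbf a=\mathbf a^\alpha$. Define
$$W=n+\langle\operatorname{Var}S\rangle,\qquad T_{i,z}=\frac{\langle\operatorname{Cov}(S,\phi_{i,z})\rangle}W,\qquad\Xi=\sum_{i,z}T_{i,z}\,g_{t(i),z}(X_i).$$
Differentiating along the path gives $n\{\Gamma(f^{[1]})-\Gamma(f^{[0]})+\epsilon'\}=W(\epsilon'\pm\Xi)$. By Chebyshev's inequality, it suffices to prove $\mathrm E\Xi^2\le C/n$.

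Put $S_i=\sum_{j\in B_i}Y_j$ and $b_i=\langle\operatorname{Cov}(S,S_i)\rangle/W\ge0$. Then $\sum_ib_i\le C$, and (3) gives $|T_{i,z}|\le Cb_i$. By the Cauchy–Schwarz inequality, $b_i\le CW^{-1/2}\le Cn^{-1/2}$. Pairs of units at distance at most 4 therefore contribute at most $C\|g\|_\infty^2n^{-1/2}\le C/n$ to $\Xi^2$.

**Step 3: distant pairs.** Fix $g$, a covariate vector $\mathbf l$, and units $i,j$ at distance at least 5. Let $\beta(x)$ list the values of $f^0$ and $g$ at all neighborhoods that meet $\mathcal N_i$, when $\mathbf l_{\mathcal N_i}$ is replaced by $x$. Define $\beta'(x')$ likewise for $j$. No neighborhood meets both $\mathcal N_i$ and $\mathcal N_j$.

Substitute arbitrary vectors $\beta,\beta'$ from a bounded cube for these lists. This reweights $\mu=\mu^{\mathbf a,\mathbf l}_{f^{[\tau]}}$ by a function of $\mathbf y_{B_i}$ and a function of $\mathbf y_{B_j}$. Call a function of $(\beta,\beta')$ *$K$-smooth* if it and its derivatives up to order $2\lceil s'\rceil$ are bounded by $CK$. The probabilities of the configurations on $B_i\cup B_j$ are 1-smooth and at least $c$. We claim that $T_{i,z}$ is $b_i(\mathbf l)$-smooth.

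For the denominator, write $\operatorname{Var}S=\frac12\mathrm E(S-S')^2$ with an independent copy $S'$, and condition both copies on $B_i\cup B_j$. This expresses $\operatorname{Var}S$ as a sum of products of two configuration probabilities, with nonnegative coefficients that do not depend on $(\beta,\beta')$. Thus $W$ is $W(\mathbf l)$-smooth and at least $cW(\mathbf l)$.

For the numerator, first remove the reweighting on $B_i$ as in Lemma A.1. This leaves covariances of $S$ with the indicators $1_\zeta$ of configurations on $B_i$. Apply the law of total covariance given $\mathbf Y_{B_j}$ to each of them. It follows that $\operatorname{Cov}(S,\phi_{i,z})$ is a combination, with 1-smooth coefficients, of boundedly many numbers of the forms
$$\operatorname{Cov}_\mu(S,1_\zeta\mid\mathbf Y_{B_j}=\zeta')\quad\text{and}\quad\{F(\zeta')-F(\zeta'')\}\{G_\zeta(\zeta')-G_\zeta(\zeta'')\}.$$
Here $F$, $G_\zeta$ and $G$ denote the conditional means under $\mu$ of $S$, $1_\zeta$ and $S_i$ given $\mathbf Y_{B_j}$.

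By (3), a number of the first form is bounded in absolute value by $\operatorname{Cov}_\mu(S,S_i\mid\mathbf Y_{B_j}=\zeta')$. Since $G\pm G_\zeta$ are increasing, a number of the second form is bounded by $2\operatorname{osc}F\operatorname{osc}G$, where osc denotes maximum minus minimum. Now
$$\operatorname{Cov}_\mu(S,S_i)=\mathrm E_\mu\operatorname{Cov}_\mu(S,S_i\mid\mathbf Y_{B_j})+\operatorname{Cov}_\mu(F,G),$$
and every covariance on the right is nonnegative. Both forms are therefore bounded by $C\operatorname{Cov}_\mu(S,S_i)$, provided that
$$\operatorname{Cov}_\mu(F,G)\ge c\operatorname{osc}F\operatorname{osc}G.$$

To prove this, start from a monotone coupling of $\mu(\cdot\mid Y_j=1)$ and $\mu(\cdot\mid Y_j=0)$. Resample the other sites of $B_j$ from their full conditionals in breadth-first order, using common uniform variables. This preserves both marginals and the ordering. If a site's parent disagrees between the two copies, the margin $\sigma/2$ makes that site disagree with probability at least $c$. So with probability at least $c$, the copies end as all ones and all zeros on $B_j$. Hence
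$$\mathrm E_\mu[F\mid Y_j=1]-\mathrm E_\mu[F\mid Y_j=0]\ge c\operatorname{osc}F,$$
and likewise for $G$. Conditioning on $Y_j$ and using (F1) gives the required inequality. Averaging over $\tau$ and $\mathbf a$ proves the claim.

By symmetry, $T_{i,z}T_{j,z'}$ is $b_i(\mathbf l)b_j(\mathbf l)$-smooth. By Assumption 4.2, $X_i$ and $X_j$ are independent given the other covariates, with densities of Hölder norm at most $C$. Integrate over $X_j$, applying (F2) to each $\beta$-derivative of order at most $\lceil s'\rceil$. Then integrate over $X_i$ and apply (F2) again. This gives
$$\Big|\mathrm E\big[T_{i,z}T_{j,z'}\,g_{t(i),z}(X_i)\,g_{t(j),z'}(X_j)\ \big|\ g,\mathbf L_{-(\mathcal N_i\cup\mathcal N_j)}\big]\Big|\le C\|g\|_*^2\,b_i(\mathbf L)b_j(\mathbf L),$$
for every value of $\mathbf L_{\mathcal N_i\cup\mathcal N_j}$ on the right. Since $\sum_ib_i\le C$, distant pairs contribute at most $C\,\mathrm E\|g\|_*^2\le C/n$ to $\mathrm E\Xi^2$, by (7).

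This proves the four inequalities. The last assertion of the theorem is (6), conditional on $\mathbf L$. ∎

### A.6 Proof of Theorem 4.6

Given $(\mathbf L,\mathbf A,\mathbf Y_{-I})$, the summands defining $\mathcal C$ are independent and centered at the true $\theta$. Each coordinate of a summand has range at most $2\Delta$. Hoeffding's inequality and a union bound give the coverage.

For $i\in I$ and parameters in $\Theta$, the derivative of expit at $\theta^\top x_i$ is at least $c$. Under the eigenvalue condition,
$$(\theta-\theta')^\top\sum_{i\in I}x_i\{\operatorname{expit}(\theta^\top x_i)-\operatorname{expit}(\theta'^\top x_i)\}\ge cn\|\theta-\theta'\|_2^2 .$$
So $\mathcal C$ has $\ell^1$-diameter at most $h=C\sqrt{\log(e/\delta)/n}$.

Let $\Lambda_\alpha(\theta)$ be $n^{-1}$ times the log normalizing constant of the outcome law, averaged over $\mathbf a^\alpha$. It is convex on $\mathbb R^k$. Its gradient is bounded by $C$, because the network has at most $\Delta n/2$ edges. Its first two partial derivatives are $\gamma(\alpha)$ and $\alpha\gamma_1(\alpha)$, and their difference is $(1-\alpha)\gamma_0(\alpha)$. Thus $\psi$ is a fixed linear combination of partial derivatives of at most two such functions.

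Let $\Lambda$ be one of them, and put $H(x)=\Lambda(\theta+x)-\Lambda(\theta)-\nabla\Lambda(\theta)^\top x$. This function is convex and nonnegative. With $e_j$ the coordinate vectors, convexity gives $\pm h\,\partial_jH(x)\le H(x\pm he_j)$. The maximum of $H$ on the $\ell^1$-ball of radius $2h$ is attained at a vertex. Therefore
$$\sup_{\|x\|_1\le h}\|\nabla\Lambda(\theta+x)-\nabla\Lambda(\theta)\|_\infty\le\frac1h\sum_{j=1}^k\{\Lambda(\theta+2he_j)-2\Lambda(\theta)+\Lambda(\theta-2he_j)\}.$$
The integral of the $j$th summand over $\theta_j\in\mathbb R$ equals $4h^2$ times the total increase of $\partial_j\Lambda$ along that line, so it is at most $Ch^2$. The right side thus has integral at most $Ch$ over $\Theta$. Take $\ell(\theta)$ to be the oscillation of $\psi$ on the $\ell^1$-ball of radius $h$ about $\theta$. ∎

### A.7 Technical Lemmas and Their Proofs

**Lemma A.1 (Influences Are Smooth Relative to Their Size).** *Let $\|f\|_s\le C$, let $U_f$ be supermodular, and let $\Phi$ be increasing. Fix $\mathbf a$, $\mathbf l$, $i$ and $u\in\mathbb R$. Put $\mu=\mu_{f+u}^{\mathbf a,\mathbf l}$, and let $\mu^x$ be the same law with $\mathbf l_{\mathcal N_i}$ replaced by $x$. Then the functions*
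$$x\mapsto\operatorname{Cov}_{\mu^x}(\Phi,\phi_{i,z})\qquad\text{and}\qquad x\mapsto\mathrm E_{\mu^x}\Phi-\mathrm E_\mu\Phi$$
*have Hölder norm at most $C\sum_{j\in B_i}\operatorname{Cov}_\mu(\Phi,Y_j)$, where $C$ does not depend on $u$.*

*Proof.* Only the terms of (1) belonging to units within distance 2 of $i$ depend on $x$. The change $D(x,\mathbf y)$ in energy therefore depends on $\mathbf y$ only through $\mathbf y_{B_i}$. It does not involve $u$, and $\|D(\cdot,\mathbf y)\|_s\le C$.

We have $\mu^x=v(x,\cdot)\mu$ with $v=e^D/\mathrm E_\mu e^D$. By (F2), $\|v(\cdot,\mathbf y)\|_s\le C$. The two functions in the statement equal
$$\operatorname{Cov}_\mu\big(\Phi,\ v(x,\cdot)\{\phi_{i,z}-\mathrm E_{\mu^x}\phi_{i,z}\}\big)\qquad\text{and}\qquad\operatorname{Cov}_\mu\big(\Phi,v(x,\cdot)\big).$$
Each has the form $\sum_\zeta H_\zeta(x)\operatorname{Cov}_\mu(\Phi,1_\zeta)$, where $\zeta$ ranges over the boundedly many configurations on $B_i$ and $\|H_\zeta\|_s\le C$. Apply (3). ∎

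**Lemma A.2 (Extra Treatment Dominates a Shift).** *Under parts 1 and 2 of Assumption 3.1 and Assumption 4.1, there is a constant $c_0>0$ such that, for $0\le\alpha\le\alpha+h\le1$ and $u\in\mathbb R$,*
$$\gamma(\alpha;u+c_0\lambda h)\le\gamma(\alpha+h;u),\qquad\gamma_b(\alpha;u+c_0\lambda h)\le\gamma_b(\alpha+h;u)+c_0\lambda h .$$
*Both inequalities also hold conditionally on any value of $\mathbf L$.*

*Proof.* Fix $\mathbf l$, a constant shift and an increasing $\Phi$. Let $\mu^{\mathbf a}$ be the outcome law and $\Psi(\mathbf a)=\mathrm E_{\mu^{\mathbf a}}\Phi$. Let $D(\mathbf y)$ be the increase in energy when $a_j$ goes from 0 to 1. Then $|D|\le C$, and Assumption 4.1 says that $D-\lambda y_j$ is increasing.

If $a_j=0$, put $v=e^D/\mathrm E_{\mu^{\mathbf a}}e^D$. If $a_j=1$, put $v=-e^{-D}/\mathrm E_{\mu^{\mathbf a}}e^{-D}$. In both cases $v-c_0\lambda y_j$ is increasing for a suitable $c_0$. By (F1),
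$$\Psi(\mathbf a_{-j},1)-\Psi(\mathbf a_{-j},0)=\operatorname{Cov}_{\mu^{\mathbf a}}(\Phi,v)\ge c_0\lambda\operatorname{Cov}_{\mu^{\mathbf a}}(\Phi,Y_j).$$
Average over $\mathbf a^\alpha$ and sum over $j$. The left side becomes the derivative of the mean of $\Phi$ in $\alpha$. The right side becomes $c_0\lambda$ times its derivative in the shift. Take $\Phi$ to be the prevalence, and integrate along the segment from $(\alpha,u+c_0\lambda h)$ to $(\alpha+h,u)$. This gives the first inequality.

For the second, take $\Phi=y_i$ and hold $a_i=b$. Only the term $j=i$ is lost, and it is at most $c_0\lambda\operatorname{Var}(Y_i)\le c_0\lambda$. Average over $i$. ∎

**Lemma A.3 (The Regression Design).** *Suppose Assumption 2.2 and part 1 of Assumption 3.1 hold, together with either part 3 of Assumption 3.1 or Assumption 4.2. Let $M_t=nm^{-d_t}$. There is a $\mathcal D$-measurable event of probability at least $1-Ce^{-n^c}$ on which, for each $(t,z)$,*
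$$\Big\|\bar q_{t,z}-q^0_{t,z}-\sum_iw_i\varepsilon_i\Big\|_\infty\le Cn^{-1/2}.\tag{8}$$
*The sum is over $i\in I$ with $t(i)=t$ and $Z_i=z$. Each $w_i$ is a $\mathcal D$-measurable function that is supported on the cube containing $X_i$ and bounded by $C/M_t$. Each cube contains at most $CM_t$ of these units.*

*Proof.* Split every cube into a fixed number of equal subcubes. By equivalence of norms, this number can be chosen so that each polynomial $P$ of degree below $s$ satisfies $|P|\ge\frac12\sup_Q|P|$ throughout at least one subcube of $Q$.

The neighborhoods of the units of $I$ are disjoint. Reveal their covariates one neighborhood at a time. Each $X_i$ falls in a given subcube with conditional probability between $cm^{-d_t}$ and $Cm^{-d_t}$. Given $\mathbf L$, reveal the vectors $\mathbf A_{\mathcal N_i}$ in turn. Given $(\mathbf L,\mathbf A)$, reveal the vectors $\mathbf Y_{\partial i}$ in turn. At each of these steps every configuration has conditional probability at least $c$, because the full conditionals are bounded below.

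The number of units of $I$ with given $(t,z)$ in a given subcube is therefore stochastically between two binomial variables with means of order $M_t$. Since $M_t\ge cn^{1-d/(2s)}$, Chernoff's bound and a union bound put all these counts in $[cM_t,CM_t]$ with the stated probability.

On that event, $\sum_{X_i\in Q}P(X_i)^2\ge cM_t\sup_Q|P|^2$ for each such polynomial $P$. The least-squares weights are thus bounded by $C/M_t$, and their absolute sum at any point is at most $C$. The fit reproduces polynomials, and on each cube $q^0_{t,z}$ is within $Cm^{-s}\le Cn^{-1/2}$ of its Taylor polynomial. This gives (8). ∎
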